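# Buying Private Data without a Trusted App: The Exact Value of Monitoring Noise in Crowdsensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contract-based mechanisms for privacy-aware crowdsensing dispense with a trusted fusion center (FC), but rely on a trusted app that makes each participatory user (PU) add the noise she signed for. We determine what this app is worth. Take any one-round collection plan that FC could afford if it knew every PU's privacy cost and dictated her randomizer. We prove that an FC with neither power can reproduce the plan's data on the same budget, except that each record is erased independently with probability $1/e$. The guarantee concerns the law of the collected data, so it covers all aggregation tasks at once, for continuous readings and general privacy costs. With $\beta$ times the budget, the optimal retained fraction is exactly $\beta(1-e^{-1/\beta})$. For the usual linear cost $\theta\epsilon$, where the private preference $\theta$ has distribution $F$ and density $f$, the app has no value at all if and only if $\theta f(\theta)/F(\theta)$ is nonincreasing. The positive results assume risk-neutral PUs, a known prior on the readings, and payments that may be negative. We show that negative payments are necessary, and we give a sequential mechanism that needs no model of privacy costs.

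## I. Introduction

In mobile crowdsensing, a fusion center (FC) pays participatory users (PUs) for sensor readings and aggregates them. Readings can be sensitive, and FC may not be trustworthy. A PU therefore randomizes her reading before sending it, and asks to be compensated for the privacy she still loses.

The REAP mechanism of Zhang, He, Chen and Zhang [1] treats this as contract design. FC offers a menu of privacy levels and payments, each PU picks an item according to her private preference, and FC averages the Laplace-perturbed readings. The aim is to give FC direct control over data quality. However, a PU who has signed would rather send pure noise. REAP prevents this by installing a trusted, monitored app on her device [1, Sec. IV-D]. Trust has thus moved from FC to the app, which must protect both the noise and the reading fed into it.

Removing the app creates two difficulties. First, FC faces hidden preferences and hidden actions together: a PU can sign an item meant for someone else and then run any randomizer she likes. Second, direct control really is lost. We show that, for the parameters considered in [1], no payment rule induces REAP's privacy levels, whatever noise distribution is used.

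Our approach is to control the crowd instead of the individual. An aggregation sees only the law of a random PU's record given her reading. By randomizing over scoring rules, FC can shape this law even though each PU does what is best for herself. The contributions are as follows.

1. **A universal mechanism.** Every plan that is affordable with complete information and a trusted app can be reproduced with neither, on the same budget, retaining a $1-1/e$ fraction of the records. With $\beta$ times the budget the fraction is $r(\beta)=\beta(1-e^{-1/\beta})$ (Theorem 5).
2. **Matching limits.** For every $\beta$, the fraction $r(\beta)$ is optimal. It is optimal even if FC keeps the app, and also if the benchmark is weakened to an FC that has the app but does not know preferences (Theorem 6).
3. **When the app is worthless.** For linear privacy costs, we characterize the preference distributions for which every monitored contract can be reproduced with no loss (Theorem 11). They include the uniform distribution used in [1].
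4. **Implementation.** Payments can be computed from the PUs' noisy messages alone (Lemma 1). A sequential mechanism works without any model of costs (Theorem 7). Without penalties, no constant fraction can be retained (Theorem 8).

Section II reviews related work and Section III gives the model. Section IV treats general costs, and Section V treats a continuum of linear costs. Section VI gives numerical examples and Section VII concludes. Longer proofs are in the appendices.

## II. Related Work

Ghosh and Roth [2] initiated the study of paying for differential privacy. With an untrusted collector and private preferences, REAP [1] and Fallah et al. [3] design mechanisms for mean estimation. Both require the prescribed randomizer to be run on the true reading.

A second line of work drops verification and uses peer prediction [4]. Ghosh et al. [5] keep a trusted collector. Wang, Ying and Zhang let users choose their own noise for a binary signal, with known costs [6] and with unknown valuations and negative payments [7]. Cai, Daskalakis and Papadimitriou [8] reach the first best when effort is hidden but its cost is known; Theorem 3 is the analogue here. Hu, Wainwright and Bates [9] buy data of private cost and private but fixed quality. Each of these works treats a particular estimation problem. We know of no earlier result that reproduces an arbitrary collection plan under both kinds of asymmetry with a sharp loss.

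Several of our tools come from elsewhere. Anari, Goel and Nikzad [10] proved that $1-1/e$ is the optimal ratio for budgeted procurement of *verifiable* items with a *scalar* additive value. Theorem 6(a) adapts their type of lower bound. The random rate in Lemma 4 corresponds to their allocation rule and to the randomized linear contract of Peng and Tang [11]. Turning a guarantee for all linear objectives into a lottery follows Carr and Vempala [12] and Lavi and Swamy [13]. Our use of these tools is to obtain the entire law of unverifiable data.

Laffont and Tirole [14] showed that menus of linear contracts can make a hidden action costless, and the sufficiency half of Theorem 11 uses their idea. The necessity half rests on a property of local differential privacy proved in Lemma 9.

## III. System Model

### A. System Overview

There are $n\ge2$ PUs. Given a hidden state $W$, their readings $X_1,\dots,X_n$ are i.i.d. in a Borel set $\mathcal X\subseteq\mathbb R^d$. The joint law is common knowledge, and $\pi$ is the law of one reading. Each PU also has a private type $\theta$. Types are i.i.d. with distribution $F$ and independent of the state and the readings. FC knows $F$, except in Theorem 7. The workflow is:

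- FC posts a menu. Before sensing, each PU signs one item or declines.
- FC draws the terms of her item and shows them to her. She chooses a randomizer, senses, and sends one message.
- FC converts each message into a *record* in a finite set $\mathcal Y$, makes the payments, and aggregates the records.

PUs maximize expected payment minus privacy cost. Payments may be negative. Finiteness of $\mathcal Y$ only means that FC stores finitely many digits.

**Assumption 1.** If $g\in L^2(\pi)$ and $\mathbb E[g(X_1)\mid W]=0$ almost surely, then $g=0$.

In words, no nontrivial population average is known in advance. This holds for Dirichlet priors, and for Gaussian readings with a Gaussian prior on the mean. Define
$$(Kg)(x)=\mathbb E[g(X_2)\mid X_1=x].$$
The operator $K$ is self-adjoint, and $\int gKg\,d\pi=\mathbb E\big[\mathbb E[g(X_1)\mid W]^2\big]$. So $K$ is injective, and its range $\mathcal S$ is dense in $L^2(\pi)$. The range contains the constants.

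### B. Private Data Reporting

A *channel* $Q(m|x)$ is a randomizer from $\mathcal X$ to a finite set. It is *blind* if it does not depend on $x$. Its local differential privacy level is
$$\epsilon(Q)=\max_m\ \ln\frac{\operatorname{ess\,sup}_xQ(m|x)}{\operatorname{ess\,inf}_xQ(m|x)},\qquad 0/0=1 .$$
We write
$$\langle s,Q\rangle=\sum_m\int s(m,x)Q(m|x)\,\pi(dx),$$
and $\|\cdot\|$ for the corresponding $L^2$ norm. Channels satisfy $\|Q\|\le1$, and those with a given output set form a weakly compact set.

A PU of type $\theta$ who runs $Q$ bears a cost $C_\theta(Q)\in[0,\infty]$.

**Assumption 2.** (i) Blind channels cost zero, and post-processing does not increase cost. (ii) $C_\theta(Q)$ is jointly measurable and weakly lower semicontinuous in $Q$. (iii) For each finite partition of $\mathcal X$ and each $\eta>0$, some channel of finite cost for all types names the cell of the reading with probability at least $1-\eta$.

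By (ii), best responses exist and can be chosen measurably. The assumption covers any continuous nondecreasing function of $\epsilon(Q)$ or of mutual information that vanishes at zero, plus a fixed sensing cost for non-blind channels. Different types may use different privacy notions. The *linear model* of [1]–[3] is $C_\theta(Q)=\theta\epsilon(Q)$.

### C. Records and Aggregation Accuracy

**Definition 1 (Plan).** A plan assigns to each type a possibly random channel $T_\theta$ into $\mathcal Y$. Its outcome is $(T,b)$, where $T=\mathbb E\,T_\theta$ and $b=\mathbb E\,C_\theta(T_\theta)<\infty$.

Plans describe what FC can buy for $b$ per PU if it knows all types and dictates all randomizers. A record may include a label, such as the privacy level used. We add to $\mathcal Y$ an erasure symbol $\bot$ that the plan does not use.

**Definition 2 (Thinning).** The channel $T^{(r)}$ runs $T$ with probability $r$ and otherwise outputs $\bot$.

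We compare channels by
$$d(Q,T)=\tfrac12\sum_y\int|Q(y|x)-T(y|x)|\,\pi(dx)=\max_{0\le s\le1}\langle s,T-Q\rangle .$$
Suppose the records are generated independently through $Q$ instead of $T$. By coupling, the joint law of the state, the readings and the records changes by at most $n\,d(Q,T)$ in total variation. So any estimator that has error at most $\alpha$ with probability $\delta$ under $T$ has it with probability at least $\delta-n\,d(Q,T)$ under $Q$. This applies to averages, histograms, quantiles and every other aggregation.

## IV. Incentive Mechanism Design without a Trusted App

### A. Contract Formulation

A *term* consists of a finite message set, a possibly randomized decoder $D$ from messages to records, and a *score* $s$. Here $s(m,x)$ is the expected payment for sending $m$ when the reading is $x$. Type $\theta$ obtains
$$u_\theta(s)=\max_Q\ \langle s,Q\rangle-C_\theta(Q).$$

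**Definition 3 (Contract).** An *unmonitored contract* assigns to each type $\theta$ an item $L_\theta$, which is a lottery over terms with integrable scores, together with a best response $Q$ to each term. It must satisfy individual rationality and incentive compatibility:
$$\text{(IR)}\quad \mathbb E_{L_\theta}u_\theta(s)\ge0,\qquad\quad \text{(IC)}\quad\mathbb E_{L_\theta}u_\theta(s)\ge\mathbb E_{L_{\theta'}}u_\theta(s)\quad\forall\theta,\theta'.$$
Its *outcome* is the pair $(\mathbb E[D\circ Q],\ \mathbb E\langle s,Q\rangle)$, averaged over types and lotteries. In a *monitored contract*, each term instead fixes the channel and the payment, and IR and IC concern only the choice of item. Under *complete information*, IC is dropped.

Monitored contracts model the trusted app. Every unmonitored contract gives a monitored one with the same outcome, by prescribing the best responses. Every monitored outcome $(T,p)$ gives a plan $(T,b)$ with $b\le p$. Mixtures of contracts are contracts.

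Seen from one PU, any equilibrium of a one-round mechanism that decodes each record from its own message is a contract. The other PUs' choices enter through her lottery, decoder and score.

**Definition 4 (Attainability).** A pair $(T,b)$ is *attainable* by a class of contracts if, for each $\eta>0$, some contract in the class has an outcome $(Q,p)$ with $d(Q,T)\le\eta$ and $p\le b+\eta$.

Since $\eta$ can be chosen after $n$, accuracy transfers for every population size. If $b>0$, the slack in the budget can be removed by mixing with the empty contract.

Our negative results hold for arbitrary scores. The positive results need scores that FC can pay without seeing any reading. Call a contract *admissible* if all its functions $s(m,\cdot)$ lie in one finite-dimensional subspace of $\mathcal S$.

**Lemma 1.** For every admissible contract and every $\eta>0$, there is an individually rational mechanism whose payments use only the items, FC's coins and the PUs' messages, with the following property. It has an exact Bayesian Nash equilibrium in which the records are generated independently through one channel, and this channel and the expected payment are within $\eta$ of the contract's outcome. If $n\ge3$, the total payment can be made deterministic.

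The proof is in Appendix A. The next lemma reduces the design problem to linear objectives.

**Lemma 2.** Suppose that for every $s\in\mathcal S^{\mathcal Y}$ and $\lambda>0$, some contract in a given family has an outcome $(Q,p)$ with
$$\langle s,Q\rangle-\lambda p\ \ge\ \langle s,T\rangle-\lambda b. \tag{1}$$
Then $(T,b)$ is attainable by finite mixtures of contracts in the family.

*Proof.* Let $\mathcal A$ be the convex set of pairs $(Q,p')$ such that some finite mixture has outcome $(Q,p)$ with $p\le p'$. It suffices to show that $(T,b)$ is in the closure of $\mathcal A$ in $L^2(\pi)^{\mathcal Y}\times\mathbb R$. If not, there are $s$, $\lambda$ and $\gamma>0$ with
$$\langle s,T\rangle-\lambda b\ge\langle s,Q\rangle-\lambda p+\gamma\qquad\text{for all }(Q,p)\in\mathcal A .$$
Since $p$ is unbounded above, $\lambda\ge0$. Since $p\ge0$ by IR, a slight increase of $\lambda$ keeps a positive gap. Since channels have norm at most one, so does replacing $s$ by a nearby element of $\mathcal S^{\mathcal Y}$. This contradicts (1). ∎

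In all constructions below, the message set is $\mathcal Y$ and the decoder is the identity.

### B. Contract Design under Complete Information

Hidden noise alone costs nothing.

**Theorem 3.** Under complete information, the outcome of every plan is attainable by admissible unmonitored contracts.

*Proof.* Given $s$ and $\lambda$, offer type $\theta$ the score $s/\lambda-u_\theta(s/\lambda)$. Her utility is zero, so her best response $Q_\theta$ is paid $C_\theta(Q_\theta)$. Moreover,
$$\langle s,Q_\theta\rangle-\lambda C_\theta(Q_\theta)\ge\langle s,T_\theta\rangle-\lambda C_\theta(T_\theta).$$
Averaging gives (1). ∎

### C. Contract Design under Incomplete Information

Fix a budget factor $\beta>0$, and put
$$\bar v=1-e^{-1/\beta},\qquad r=r(\beta)=\beta\bar v<1.$$

**Definition 5 (Random-rate contract).** Given $s$ and $\lambda>0$, let $s_0=\max_y\int s(y,x)\pi(dx)$ and $\tilde s=s-s_0$. The contract $R(s,\lambda)$ has a single item. It draws $v\in[0,\bar v]$ with density $\beta/(1-v)$ and posts the score $(v/\lambda)\tilde s$.

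IC is vacuous for a single item. IR holds for each $v$, because the best blind message earns zero.

**Lemma 4.** Fix a type $\theta$. Let $Q_v$ be any best response at rate $v$, and let $p_v$ be its expected payment. Then $p_v\ge0$, and for every channel $T'$ into $\mathcal Y$,
$$\mathbb E_v\big[\langle s,Q_v\rangle-\lambda p_v\big]\ \ge\ \langle s,T'^{(r)}\rangle-\lambda\beta\,C_\theta(T').$$

*Proof.* Let $G(v)=\max_Q\{v\langle\tilde s,Q\rangle-\lambda C_\theta(Q)\}$. This function is convex, Lipschitz and nonnegative, and $G(0)=0$. We have $\lambda p_v=v\langle\tilde s,Q_v\rangle\ge G(v)\ge0$. The number $\langle\tilde s,Q_v\rangle$ is a subgradient of $G$ at $v$, so it equals $G'(v)$ almost everywhere. Hence
$$
\begin{aligned}
\mathbb E_v\big[\langle s,Q_v\rangle-\lambda p_v\big]&=s_0+\int_0^{\bar v}(1-v)G'(v)\frac{\beta\,dv}{1-v}=s_0+\beta G(\bar v)\\
&\ge s_0+r\langle\tilde s,T'\rangle-\lambda\beta C_\theta(T').
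\end{aligned}
$$
Finally, $\langle s,T'^{(r)}\rangle\le s_0+r\langle\tilde s,T'\rangle$, because $\int\tilde s(\bot,x)\pi(dx)\le0$. ∎

We can now state the main result.

**Theorem 5.** Let $(T,b)$ be the outcome of any plan, and let $\beta>0$. Under incomplete information,
$$\big(T^{(r(\beta))},\ \beta b\big)$$
is attainable by admissible unmonitored contracts with a single item. In particular, the plan's own budget buys $T^{(1-1/e)}$.

*Proof.* Apply Lemma 4 with $T'=T_\theta$ and average. This gives (1) for the pair $(T^{(r)},\beta b)$ and the contract $R(s,\lambda)$. Now apply Lemma 2. ∎

No type is reported, and no PU needs to run the randomizer that the plan intended for her. The erasures are nevertheless independent of the readings, so the surviving records are a sample from the plan. The fraction is optimal in two senses.

**Theorem 6.** Let $\beta>0$ and $r(\beta)<r'\le1$.

(a) There is a plan $(T,b)$ in the linear model such that $(T^{(r')},\beta b)$ is not attainable under incomplete information, even by monitored contracts.

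(b) There are finitely many types, with costs depending only on $\epsilon(Q)$, and an incentive compatible monitored contract with outcome $(T,b)$, such that $(T^{(r')},\beta b)$ is not attainable by unmonitored contracts.

The proof is in Appendix B.

**Observation 1.** In the worst case, hiding the preferences costs a $1/e$ fraction of the records. When they are hidden, removing the app can also cost $1/e$. The two losses do not compound: together they still cost only $1/e$. For an estimate of a population quantity whose error from $m$ records is $(c+o(1))/\sqrt m$, the error grows by the factor $(1-1/e)^{-1/2}<1.26$.

### D. Discussions on Practical Implementation

**Unknown costs.** The lottery in Theorem 5 depends on $F$. It can be replaced by an explicit rule that pays more for whatever has been undersupplied, at a rate proportional to the cash on hand.

Let $\mathcal X$ be finite, and suppose FC takes one reading $X_0$ of its own from the same population. Then $K$ is invertible, and FC realizes any score by paying $(K^{-1}s(m,\cdot))(X_0)$. PUs arrive in turn, and each declares the channel $Q_i$ she chooses. The declaration is independent of her reading and does not affect her payoff, so truthfulness is weakly optimal.

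FC knows only $T$, $b>0$, $\beta$ and the law of the readings. Put $\sigma=\sqrt{|\mathcal Y|/(8n)}$ and $\eta=\sqrt{(\ln n)/n}$. Start from $s_1\equiv\frac12$ and a balance $w_1=\beta b/\eta$. For $i=1,\dots,n$:

1. Offer $R(s_i,\lambda_i)$ with $\lambda_i=1/(\eta w_i)$. Let $p_i$ be the expected payment of $Q_i$ at the drawn rate.
2. Set $w_{i+1}=w_i+\beta b-p_i$.
3. Set $s_{i+1}=s_i+\sigma(T^{(r)}-Q_i)$, clipped entrywise to $[0,1]$.

**Theorem 7.** Let $n\ge3$. Then $\sum_ip_i\le n\beta b$ always. If $(T,b)$ is the outcome of some plan, then
$$\mathbb E\ d\Big(\frac1n\sum_iQ_i,\ T^{(r(\beta))}\Big)\le\sqrt{\frac{|\mathcal Y|}{2n}}+2\sqrt{\frac{\ln n}{n}} .$$

The proof is in Appendix C. This guarantee concerns the average channel, so it is weaker than the joint-law guarantee of Theorem 5.

**Penalties.** Negative payments can be collected from a deposit. They cannot be avoided, because a PU who sends pure noise would otherwise be paid too much.

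**Theorem 8.** For each $q\in(0,\frac12]$, there is a monitored outcome $(T,b)$ in the linear model such that, if $(T^{(r')},\beta b)$ is attainable by unmonitored contracts with nonnegative scores, then $r'\le5\beta/\ln(1/q)$.

The proof is in Appendix D.

**Other limits.** The payments in Lemma 1 can have large variance, and for continuous readings they may be unbounded. As usual in peer prediction, the equilibrium need not be unique. If FC has a reading $X_0$ of its own, it can pay $g(X_0)$ for the score $Kg$. Each PU then faces a decision problem that does not involve the others.

## V. The Case of Continuous Privacy Preferences

We now take the linear model. Let $F$ have a continuous positive density $f$ on $[\underline\theta,\bar\theta]$, with $\underline\theta>0$, and put
$$\varphi(\theta)=\theta+F(\theta)/f(\theta).$$
For a monitored or unmonitored contract, let $\bar\epsilon(\theta)$ be the expected privacy level and $U(\theta)$ the utility of type $\theta$. Myerson's envelope argument [15] shows that IC makes $\bar\epsilon$ nonincreasing and gives
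$$U(\theta)=U(\bar\theta)+\int_\theta^{\bar\theta}\bar\epsilon(z)\,dz,\qquad p=U(\bar\theta)+\mathbb E[\varphi(\theta)\bar\epsilon(\theta)]. \tag{2}$$

With the app, every nonincreasing schedule can be implemented. Without it, a PU can always stretch or shrink her randomizer, and FC has little control over what this earns her.

**Lemma 9.** Let $Q$ be a best response of type $\theta$ to a score $s$, with $\epsilon=\epsilon(Q)>0$. Put $M(m)=\operatorname{ess\,sup}_xQ(m|x)$ and $\mu=\sum_mM(m)\ge1$. For $\epsilon'>0$, write $t=e^{-\epsilon}$ and $t'=e^{-\epsilon'}$. There is a channel $Q'$ with $\epsilon(Q')\le\epsilon'$ such that, for every $a\in[0,\mu-1]$,
$$\langle s,Q'\rangle-\langle s,Q\rangle\ \ge\ \Delta:=\frac{\theta}{t}\cdot\frac{t-t'}{1-a\,(t-t')/(1-t)} . \tag{3}$$

*Proof.* A best response has $\epsilon<\infty$. We have $tM\le Q\le M$, so $t\mu\le1$. Let $\tau=(t-t')/(1-t')<t$ and
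$$Q'=\frac{Q-\tau M}{1-\tau\mu}.$$
This is a channel. Since $(t-\tau)/(1-\tau)=t'$, its level is at most $\epsilon'$. With $\omega=\mu\langle s,Q\rangle-\langle s,M\rangle$,
$$\langle s,Q'\rangle-\langle s,Q\rangle=\frac{\omega\tau}{1-\tau\mu}=\frac{\omega\,(t-t')}{(1-t)-(\mu-1)(t-t')} .$$
By optimality of $Q$, this is at most $\theta\ln(t/t')$ for all $t'\in(0,1)$, with equality at $t'=t$. Differentiating there gives $\omega/(1-t)=\theta/t$. So (3) holds with equality for $a=\mu-1$. The right side of (3) is nondecreasing in $a\in[0,\mu-1]$, for either sign of $t-t'$. ∎

**Lemma 10 (Limit of direct control).** In an unmonitored contract without lotteries, if $\theta<\theta'$ and $\epsilon(\theta')>0$, then
$$\epsilon(\theta)\ \ge\ \epsilon(\theta')+\ln(\theta'/\theta).$$

*Proof.* Write $\epsilon\ge\epsilon'$ for the two levels and $p,p'$ for the payments. By (3) with $a=0$, the item of type $\theta$ pays at least $p+\theta(1-e^{\epsilon-\xi})$ at any level $\xi>0$.

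If $\epsilon=\epsilon'$, then $p=p'$ by IC. Type $\theta'$ then gains by taking that item with $\xi$ slightly below $\epsilon$, a contradiction. So $\epsilon>\epsilon'$.

IC gives $p'\ge p+\theta e^{\epsilon}(e^{-\epsilon}-e^{-\epsilon'})$, and symmetrically $p\ge p'+\theta'e^{\epsilon'}(e^{-\epsilon'}-e^{-\epsilon})$. Adding these yields $\theta e^{\epsilon}\ge\theta'e^{\epsilon'}$. ∎

Although individual privacy levels cannot be dictated, FC often loses nothing.

**Theorem 11.** Suppose $\pi$ is not a point mass. The following are equivalent.

(i) The function $\theta f(\theta)/F(\theta)$ is nonincreasing on $(\underline\theta,\bar\theta]$.

(ii) The outcome $(T,b)$ of every monitored contract is attainable by unmonitored contracts, with no erasures and no extra budget.

Under (i), the contracts can be taken admissible.

*Proof that (i) implies (ii).* Fix $s\in\mathcal S^{\mathcal Y}$ and $\lambda>0$. For $z>0$, let $Q^z$ attain
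$$\Psi(z)=\max_Q\ \langle s,Q\rangle-z\epsilon(Q),$$
and put $\hat\epsilon(z)=\epsilon(Q^z)$. Then $-\hat\epsilon(z)$ is a subgradient of the convex function $\Psi$, so $\hat\epsilon$ is nonincreasing. By (i), $c(\theta)=\theta/(\lambda\varphi(\theta))$ is nonincreasing.

Give type $\theta$ the score $c(\theta)s$ plus a constant. A best response is $Q^{\lambda\varphi(\theta)}$. Choose the constant so that her utility is
$$U(\theta)=\int_\theta^{\bar\theta}\hat\epsilon\big(z/c(z)\big)\,dz\ge0 .$$
Since $u_\theta(cs)=c\Psi(\theta/c)$, her utility from the item of type $\theta'$ is
$$U(\theta')+\int_\theta^{\theta'}\hat\epsilon\big(z/c(\theta')\big)\,dz\ \le\ U(\theta')+\int_\theta^{\theta'}\hat\epsilon\big(z/c(z)\big)\,dz=U(\theta).$$
The inequality holds for both orders of $\theta$ and $\theta'$, because $c$ and $\hat\epsilon$ are nonincreasing. So this is an admissible contract. By (2), its outcome satisfies $\langle s,Q\rangle-\lambda p=\mathbb E\,\Psi(\lambda\varphi(\theta))$.

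Let $T_\theta$ be the decoded channels of the monitored contract. By (2), $b\ge\mathbb E[\varphi(\theta)\epsilon(T_\theta)]$. Hence $\langle s,T\rangle-\lambda b\le\mathbb E\,\Psi(\lambda\varphi(\theta))$. This is (1), and Lemma 2 applies. ∎

The converse is proved in Appendix E.

**Observation 2.** Condition (i) says that $\ln\theta$ has a log-concave distribution function. It holds whenever $\ln\theta$ has a log-concave density. This covers uniform preferences and truncated exponential, gamma, Weibull, lognormal and Pareto preferences. The usual regularity condition is not enough: for $f(\theta)\propto e^\theta$ on $[5,15]$, $\varphi$ is increasing but (i) fails.

## VI. Numerical Examples

### A. Contract Feasibility

Take preferences uniform on $[5,15]$ and a budget of $5$ per PU, the continuous version of the setting in [1, Table I]. Minimizing REAP's objective $\mathbb E[\epsilon^{-2}]$ subject to (2) gives
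$$\epsilon(\theta)\approx0.837\,(2\theta-5)^{-1/3}.$$
This schedule falls from $0.49$ to $0.29$. Lemma 10 requires a fall of at least $\ln3\approx1.10$, so no unmonitored menu of scores induces it.

However, $\theta f/F=\theta/(\theta-5)$ is decreasing. By Theorem 11, FC can obtain data distributed as REAP's, to any precision, on the same budget and with no app. The same holds for any monitored contract that improves on REAP.

### B. System Performance

To obtain as many records as the plan in expectation, FC can invite $1/r$ times as many PUs. By Theorem 5 it then spends $\beta/r$ times the plan's total cost.

| $\beta$ | Retained fraction $r(\beta)$ | Crowd size $1/r$ | Total cost $\beta/r$ |
|---|---|---|---|
| 0.2 | 0.199 | 5.03 | 1.007 |
| 0.5 | 0.432 | 2.31 | 1.157 |
| 1 | 0.632 | 1.58 | 1.582 |
| 2 | 0.787 | 1.27 | 2.541 |

A crowd about five times larger thus replaces both the trusted app and knowledge of individual preferences, at an extra cost below one percent.

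## VII. Conclusion

We determined what FC loses when it can neither see privacy preferences nor monitor noise. For every collection plan it loses at most a random $1/e$ fraction of the records, and this is the exact worst-case value of the trusted app. For linear costs, the app has no value precisely when $\theta f/F$ is nonincreasing. Risk-averse PUs, preferences correlated with the readings, and unknown priors on the readings are outside these results.

## Appendix A: Proof of Lemma 1

Each PU occasionally serves as a reference for her neighbor. We first fix the references' scores, and then show that all scores, including theirs, can be paid exactly.

*Reference terms.* Take refining finite partitions $\mathcal P_\ell$, $\ell\ge1$, that generate the Borel sets of $\mathcal X$. Let the messages be the cells of $\mathcal P_\ell$. Choose a score $s_\ell$, with coordinates in $\mathcal S$, within distance $1/\ell$ of the function $\mathbf 1\{x\in m\}$. For any $Q$, the number $\langle s_\ell,Q\rangle$ is then within $1/\ell$ of the probability of naming the right cell.

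By Assumption 2(iii), some channel $Q^\circ$ of finite cost errs with probability at most $1/\ell$. For $\Lambda>0$, a best response to the score $\Lambda(s_\ell+1)$ therefore errs with probability at most $3/\ell+\min\{1,C_\theta(Q^\circ)/\Lambda\}$. By dominated convergence, we can choose $\Lambda=\Lambda_\ell$ so that the error averaged over types is at most $4/\ell$.

Call this *reference term $\ell$*. It gives nonnegative utility and pays at most $3\Lambda_\ell$ in expectation. Let $Z_\ell$ be the message that a random PU with reading $X$ sends under it.

After a PU signs, FC replaces her term by reference term $\ell$ with probability $q_\ell>0$, independently of everything else, and then records $\bot$. This preserves IC and IR. If $\sum_\ell q_\ell(1+3\Lambda_\ell)\le\eta$, the outcome changes by at most $\eta$.

*Unbiased estimates.* Let $g$ be bounded, and let $\psi$ assign to each cell of $\mathcal P_\ell$ the average of $g$ on it (zero on null cells). By martingale convergence,
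$$\mathbb E|\psi(Z_\ell)-g(X)|\le\big\|\mathbb E[g\mid\mathcal P_\ell]-g\big\|_1+8\|g\|_\infty/\ell\ \to\ 0 .$$
By truncation, for every $g\in L^1(\pi)$ some $\ell$ and $\psi$ make the left side as small as we wish.

We remove the bias by a randomized telescoping sum, as in [16]. Put $g_0=g$. For $j\ge1$, choose $\ell_j$ and $\psi_j$ with $\mathbb E|\psi_j(Z_{\ell_j})-g_{j-1}(X)|\le2^{-j}$, and put
$$g_j(x)=g_{j-1}(x)-\mathbb E[\psi_j(Z_{\ell_j})\mid X=x].$$
Then $\|g_j\|_1\le2^{-j}$. For a PU with message $Z$, define
$$\hat g=\sum_{j\ge1}\frac{\mathbf 1\{\text{she holds reference term }\ell_j\}}{q_{\ell_j}}\ \psi_j(Z).$$
We have $\mathbb E|\hat g|\le\|g\|_1+2$, whatever the $q_\ell$ are, and $\mathbb E[\hat g\mid X]=g(X)$.

*Payments.* Suppose PU $i$ holds a term with $s(m,\cdot)=Kg_m$ and sends $m$. FC pays her the amount $\hat g_m$ computed from PU $i+1$, with indices modulo $n$. For the contract's own terms, we construct these estimates for a basis of the finite-dimensional subspace and extend linearly. The bound on $\mathbb E|\hat g|$ lets us shrink the $q_\ell$ so that the payments are integrable over all reference terms too.

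If PU $i+1$ behaves as prescribed, the expected payment of PU $i$ given $X_i=x$ and $m$ is exactly $(Kg_m)(x)=s(m,x)$. This holds whichever item and channel PU $i$ chooses. So the prescribed behavior is an equilibrium. Types, lotteries and noise are independent across PUs, so the records are generated independently through the same channel.

*Deterministic total.* Let $P_i$ be these payments and $p$ their common mean. For $n\ge3$, pay $P_i-P_{i+1}+p$ instead, in the manner of [17]. The added amount does not depend on PU $i$'s actions, and has mean zero given her type and term. The total is $np$. ∎

## Appendix B: Proof of Theorem 6

Put $h=e^{-1/\beta}$ and $\Gamma_1=1-h+h\ln h\in(0,1)$. Then
$$h+\beta\Gamma_1=r(\beta). \tag{4}$$
In both parts $\pi$ is uniform on a finite set. A symmetric Dirichlet prior gives such readings and satisfies Assumption 1.

**Part (a).** Let $|\mathcal X|=k$. Let $F(\theta)=h/(1-\theta)$ on $[0,1-h]$, so that a mass $h$ of PUs has zero cost and $\mathbb E\theta=\Gamma_1$. In the plan, every type runs $k$-ary randomized response at level $\epsilon_0=\ln(k\ln k)$. Thus $b=\epsilon_0\Gamma_1$.

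For a channel with record $Y\in\mathcal X\cup\{\bot\}$, define the linear functional
$$A=\frac{k\Pr[Y=X]-\Pr[Y\ne\bot]}{k-1}.$$
At level $\epsilon$, every posterior probability of a value of $X$ is at most $e^\epsilon/(e^\epsilon+k-1)$. Hence
$$A\le\frac{e^\epsilon-1}{e^\epsilon+k-1}\le\min\Big\{1,\frac{\epsilon}{\ln k}\Big\},$$
where the last step uses convexity of $e^\epsilon$ on $[0,\ln k]$. The plan attains the first bound, so $A(T)\to1$ as $k\to\infty$.

Take any monitored contract, and for $\theta>0$ put $y(\theta)=\min\{1,\bar\epsilon(\theta)/\ln k\}$. By the envelope formula and IR, type $\theta>0$ is paid at least
$$\ln k\,\Big[\theta y(\theta)+\int_\theta^{1-h}y(z)\,dz\Big].$$
Type $0$ can take any item, so she is paid at least $\ln k\int_0^{1-h}y$. On $(0,1-h)$ we have $\theta F'+F=F'$. By Fubini's theorem,
$$\frac p{\ln k}\ \ge\ \int_0^{1-h}y(\theta)F'(\theta)\,d\theta\ \ge\ A-h .$$
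So attainability of $(T^{(r')},\beta b)$ requires $r'A(T)\le h+\beta\Gamma_1\epsilon_0/\ln k$. By (4), this fails for large $k$.

**Part (b).** Let $\mathcal X=\{\pm1\}$. Any channel can be written as $Q(m|x)=Q_0(m)+xQ_1(m)$, and
$$\rho(Q):=\tanh(\epsilon(Q)/2)=\max_{m:\,Q_0(m)>0}|Q_1(m)|/Q_0(m).$$
Count the record $\bot$ as $0$. Every decoded record $Y\in\{\pm1,0\}$ satisfies
$$\mathbb E[XY]\le\sum_m|Q_1(m)|\le\rho(Q), \tag{5}$$
with equality for randomized response.

Define the convex nondecreasing function
$$\Gamma(z)=\begin{cases}0,&0\le z\le h,\\ z-h-h\ln(z/h),&h\le z\le1,\\ \Gamma_1+2(z-1),&z\ge1.\end{cases}$$
Fix $\gamma\in(0,\frac14]$ and an integer $N$, and put $a_j=\gamma^j$. Type $j\in\{1,\dots,N\}$ has probability proportional to $1/a_j$ and cost
$$C_j(Q)=a_j\Gamma(\rho(Q)/a_j).$$
Since $\Gamma(z)/z$ is nondecreasing, $C_{j-1}\le C_j$.

*The monitored contract.* Item $j$ prescribes randomized response with $\rho=a_j$ and pays $a_j\Gamma_1/(1-\gamma)$. Type $j$ gets utility $\gamma a_j\Gamma_1/(1-\gamma)$, which is at least the whole payment of any item $i>j$. An item $i<j$ costs her at least $2(a_i-a_j)\ge\frac32a_i$ and pays at most $\frac43a_i$. So IC and IR hold. Let $(T,b)$ be the outcome.

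*Unmonitored contracts.* Consider a term of item $j\ge2$, with score $s$ and best response $Q$. Put
$$z=\rho(Q)/a_j,\qquad V=\frac{u_{j-1}(s)-u_j(s)}{a_{j-1}}\ge0 .$$
We claim that
$$z-\Gamma(z)-V\le h+4\gamma. \tag{6}$$
This is clear if $z\le h$. If $z>2$, then $z-\Gamma(z)<0$.

Let $h<z\le2$. Rescaling $Q_1$ gives a channel with any value $\tilde\rho\in[0,1]$, and its payment is affine in $\tilde\rho$, with some slope $c$. Since $Q$ is optimal for type $j$ and $0<\rho(Q)<1$, the slope $c$ is a subgradient of $\Gamma$ at $z$. Thus $1-h/z\le c\le2$. Type $j-1$ can choose $\tilde\rho=a_{j-1}z\le1$, so
$$V\ge(1-\gamma)\big(cz-\Gamma(z)\big)\ge cz-\Gamma(z)-4\gamma .$$
The left side of (6) is therefore at most $(1-c)z+4\gamma\le h+4\gamma$, as claimed.

Let $\mathbb E_j$ denote expectation under item $j$. IC and IR give $U_{j-1}\ge a_{j-1}\mathbb E_jV$. The payment to type $j$ is $p_j=U_j+a_j\mathbb E_j\Gamma(z)$. Use (5) for all $j$, (6) for $j\ge2$, and $z-\Gamma(z)\le1$ for $j=1$. This gives
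$$\sum_{j=1}^N\frac{\mathbb E_j[XY]-p_j}{a_j}\ \le\ 1+N(h+4\gamma).$$
The left side is a fixed multiple of $\mathbb E[XY]-p$, so it is a continuous function of the outcome. At $(T^{(r')},\beta b)$ it equals $Nr'-N\beta\Gamma_1/(1-\gamma)$. Attainability therefore requires
$$r'\le h+\frac{\beta\Gamma_1}{1-\gamma}+4\gamma+\frac1N .$$
By (4), this fails for small $\gamma$ and large $N$. ∎

## Appendix C: Proof of Theorem 7

The offers do not depend on any reading, so each PU's beliefs are given by the prior.

*Budget.* Since $0\le s_i\le1$, Lemma 4 and Definition 5 give $0\le\lambda_ip_i\le1$. Thus $p_i\le\eta w_i$, and $w_{i+1}\ge(1-\eta)w_i+\beta b$. By induction, $w_i\ge w_1$. Hence
$$\sum_ip_i=n\beta b+w_1-w_{n+1}\le n\beta b .$$

*Unspent money.* Put $\xi_i=\lambda_i(\beta b-p_i)$. Since $\lambda_i\beta b\le1$, we have $|\xi_i|\le1$. Also $w_{i+1}/w_i=1+\eta\xi_i$, and $w_{n+1}/w_1\le1+\eta n\le n$. We have $\eta<2/3$, and $\ln(1+x)\ge x-x^2$ for $x\ge-2/3$. Therefore
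$$\sum_i\xi_i\le\frac{\ln n}{\eta}+\eta n=2\sqrt{n\ln n}.$$

*Deficit.* Put $G_i=T^{(r)}-Q_i$, so that $\|G_i\|^2\le2$. The type of PU $i$ is independent of $(s_i,\lambda_i)$. Averaging Lemma 4 over her type gives $\mathbb E\langle s_i,G_i\rangle\le\mathbb E\xi_i$.

The update of $s_i$ is online gradient ascent [18]. For every $s$ with $0\le s\le1$,
$$\|s_{i+1}-s\|^2\le\|s_i-s\|^2-2\sigma\langle s-s_i,G_i\rangle+2\sigma^2 .$$
Summing, and using $\|s_1-s\|^2\le|\mathcal Y|/4$, gives
$$\sum_i\langle s-s_i,G_i\rangle\le\frac{|\mathcal Y|}{8\sigma}+\sigma n=\sqrt{|\mathcal Y|n/2}.$$
Maximize over $s$, take expectations, and divide by $n$. ∎

## Appendix D: Proof of Theorem 8

Let $X$ be uniform on $\{\pm1\}$, and write $\rho(\epsilon)=\tanh(\epsilon/2)\le\min\{1,\epsilon/2\}$. The type is $1$ (low) with probability $q$, and $1/q$ (high) otherwise. The monitored contract pays the low type $1$ for randomized response at level $1$, and records $0$ for the high type. So $b=q$ and $\mathbb E[XY]=q\rho(1)$.

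Take an unmonitored contract with nonnegative scores. Every term has $u_\theta(s)\ge0$. So when the low type runs $Q$ at level $\epsilon$, she is paid at least $\epsilon$. The blind channel $\int Q(m|x)\pi(dx)$ is at least $e^{-\epsilon}Q(m|x)$, so it earns at least $\epsilon e^{-\epsilon}$ from the same term. The high type can obtain this by taking the low item. Hence
$$p\ \ge\ \mathbb E_{\rm low}\big[\epsilon\,(q+(1-q)e^{-\epsilon})\big]+(1-q)\,\mathbb E_{\rm high}[\epsilon/q].$$

Put $L=\frac12\ln(1/q)$. If $\epsilon\ge L$, the first bracket is at least $qL\rho(\epsilon)$. If $\epsilon<L$, it is at least $\sqrt q\,\rho(\epsilon)\ge qL\rho(\epsilon)$. Also $\epsilon/q\ge L\rho(\epsilon)$. By (5), $p\ge L\,\mathbb E[XY]$.

Attainability thus requires $\beta q\ge Lr'q\rho(1)$. Since $2/\rho(1)<5$, the claim follows. ∎

## Appendix E: Proof of Theorem 11, (ii) implies (i)

We take an optimal monitored contract for a single yes-or-no question. Unmonitored contracts that approach it must induce nearly randomized response, and Lemma 9 then restricts $F$.

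*Step 1: the target.* Fix a set $E$ with $0<\pi(E)<1$. For records in $\{\pm1,\bot\}$, define
$$A=\Pr[Y=1\mid X\in E]-\Pr[Y=1\mid X\notin E].$$
This functional is linear and continuous in the channel. Suppose $Y$ is decoded from a channel $Q$ of level $\epsilon$. Let $\mathrm{TV}$ be the total variation distance between the laws of the message given $X\in E$ and given $X\notin E$. With $\rho(\epsilon)=\tanh(\epsilon/2)$ and $\mu$ as in Lemma 9,
$$A\le\mathrm{TV}\le\rho(\epsilon),\qquad \mathrm{TV}\le\mu-1. \tag{7}$$
The bound by $\rho(\epsilon)$ holds because the two laws are within a factor $e^\epsilon$ of each other. The last bound holds because their pointwise maximum has mass $1+\mathrm{TV}$ and is at most $M$.

Fix $\lambda>0$ with $\lambda\max\varphi<\rho'(0)=\frac12$. Define $0<\epsilon_-\le\epsilon_+<\infty$ by $\rho'(\epsilon_-)=\lambda\max\varphi$ and $\rho'(\epsilon_+)=\lambda\min\varphi$. For nonincreasing schedules with values in $[0,\infty]$, put
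$$J(\bar\epsilon)=\mathbb E\big[\rho(\bar\epsilon(\theta))-\lambda\varphi(\theta)\bar\epsilon(\theta)\big].$$
Clipping to $[\epsilon_-,\epsilon_+]$ preserves monotonicity, and strictly raises the integrand wherever it acts. By Helly's selection theorem, $J$ has a maximum $J^*$. Every maximizer takes values in $[\epsilon_-,\epsilon_+]$ on $I=(\underline\theta,\bar\theta)$.

The target is the monitored contract that prescribes randomized response on the event $X\in E$, at the levels of a clipped maximizer, with payments given by (2) and $U(\bar\theta)=0$. It has $A-\lambda p=J^*$.

*Step 2: convergence.* By (ii), there are unmonitored contracts, indexed by $k$, with $\liminf_k(A_k-\lambda p_k)\ge J^*$. Let $\epsilon$ and $A$ now denote the values for the term drawn. By (2),
$$A_k-\lambda p_k=J(\bar\epsilon_k)-\lambda U_k(\bar\theta)-\mathbb E\big[\rho(\bar\epsilon_k(\theta))-\rho(\epsilon)\big]-\mathbb E\big[\rho(\epsilon)-A\big].$$
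We have $U_k(\bar\theta)\ge0$. The last two expectations are nonnegative conditionally on $\theta$, by Jensen's inequality and (7). So they tend to zero, and $J(\bar\epsilon_k)\to J^*$.

Pass to a subsequence along which $\bar\epsilon_k\to\epsilon^*$ pointwise. By Fatou's lemma, $\epsilon^*$ is a maximizer of $J$. Pass to a further subsequence along which both conditional expectations tend to zero for all $\theta$ in a set $I_0\subseteq I$ of full measure. The function $\rho$ is strictly concave. So for $\theta\in I_0$, under the lottery of type $\theta$,
$$\epsilon\to\epsilon^*(\theta)\quad\text{and}\quad A\to\rho(\epsilon^*(\theta))\qquad\text{in probability}. \tag{8}$$

*Step 3: the limiting incentive constraint.* Let $\theta\in I_0$, $\theta'\in I$ and $\epsilon'>0$. Type $\theta'$ can take the item of type $\theta$. For each term she can then either copy the best response of type $\theta$, or use the channel $Q'$ of Lemma 9. By (7) we may take $a=\max\{A,0\}$ in (3). Thus IC gives
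$$U_k(\theta')-U_k(\theta)\ \ge\ (\theta-\theta')\bar\epsilon_k(\theta)+\mathbb E\Big[\mathbf 1\{\epsilon>0\}\big(\Delta-\theta'(\epsilon'-\epsilon)\big)^+\Big]. \tag{9}$$
At $a=\rho(\epsilon)=(1-t)/(1+t)$, direct substitution in (3) gives
$$\Delta=\frac{\theta(1+t)(t-t')}{t(1+t')}=\frac{\theta}{\rho'(\epsilon)}\big(\rho(\epsilon')-\rho(\epsilon)\big),$$
and $\Delta$ is continuous in $(\epsilon,a)$ there. Define
$$c(\theta)=\frac{\theta}{\rho'(\epsilon^*(\theta))},\qquad P(\theta)=\theta\epsilon^*(\theta)+\int_\theta^{\bar\theta}\epsilon^*(z)\,dz .$$
By (2) and bounded convergence, the left side of (9) tends to $\int_{\theta'}^{\theta}\epsilon^*$. Applying (8) and Fatou's lemma to the right side, and rearranging, we obtain
$$P(\theta')-\theta'\epsilon^*(\theta')\ \ge\ P(\theta)+c(\theta)\big(\rho(\epsilon')-\rho(\epsilon^*(\theta))\big)-\theta'\epsilon' . \tag{10}$$

*Step 4: monotonicity.* Let $\theta<\theta'$ lie in $I_0$. Suppose $\epsilon^*(\theta)=\epsilon^*(\theta')$. Then $P(\theta)=P(\theta')$, and (10) says that $\epsilon^*(\theta)$ maximizes $c(\theta)\rho(\epsilon')-\theta'\epsilon'$ over $\epsilon'>0$. The first-order condition gives $\theta=\theta'$, a contradiction. So $\epsilon^*(\theta)>\epsilon^*(\theta')$.

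Now take $\epsilon'=\epsilon^*(\theta')$ in (10), and add the same inequality with the two types exchanged. This gives $c(\theta)\ge c(\theta')$. Since $(\ln\rho')'=-\rho\in[-1,0]$, it follows that
$$\epsilon^*(\theta)-\epsilon^*(\theta')\ge\ln(\theta'/\theta)\ge(\theta'-\theta)/\bar\theta .$$
By monotonicity of $\epsilon^*$, this extends from $I_0$ to $I$.

Consequently, for every Lipschitz function $\psi$ and all small $|\eta|$, the schedule $\epsilon^*+\eta\psi$ is positive and nonincreasing on $I$. Since $\epsilon^*$ maximizes $J$, differentiating in $\eta$ gives
$$\mathbb E\big[(\rho'(\epsilon^*)-\lambda\varphi)\psi\big]=0 .$$
Hence $\rho'(\epsilon^*)=\lambda\varphi$ almost everywhere. So $\theta/(\lambda\varphi(\theta))$ agrees with the nonincreasing function $c$ on a set of full measure. By continuity, $\varphi(\theta)/\theta=1+F(\theta)/(\theta f(\theta))$ is nondecreasing everywhere, which is (i). ∎
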